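\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\size}{size}

\title{A rank-adaptive multilinear Nystr\"om algorithm for streaming Tucker approximation, and the price of not knowing the ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-pass sketching algorithms for the Tucker approximation of a linear combination of tensors need the ranks before the first term is read. We give an algorithm that takes a tolerance $\tau$ instead. Its memory grows and shrinks with the numerical ranks $r_1,\dots,r_d$ of the current partial sum. Its error is $O(\tau\sum_k\log 2r_k)$, whatever the number of terms, the cancellation among them, and the ranks of the earlier partial sums. With a common rank $r$ in all modes, and in particular for matrices, the error is $O(\tau\sqrt{\log 2r})$ for fixed order $d$. We prove that this last rate is optimal.
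\end{abstract}

\section{Introduction}\label{sec:intro}

A Tucker decomposition writes a tensor in $\R^{n_1\times\dots\times n_d}$ as $\T C\times_{k=1}^dF_k$, with a core $\T C$ of size $r_1\times\dots\times r_d$ and factors $F_k$ of size $n_k\times r_k$. The number of its parameters is
\[
\size(r_1,\dots,r_d):=\sum_{k=1}^d n_kr_k+\prod_{k=1}^d r_k .
\]
In the streaming model \cite{CW}, the tensor to be approximated is a running sum
\[
\T A^{(t)}=\lambda_1\T H^{(1)}+\dots+\lambda_t\T H^{(t)},\qquad t=1,\dots,m,
\]
and a term can be accessed only until the next one arrives.

The multilinear Nystr\"om (MLN) method \cite{BR,Sun} and its sequential version, due to Bucci and Hashemi \cite{BH}, work in this model. Like other one-pass sketching methods \cite{TYUC,Nak,KVV,Haselby}, they take the ranks as input, because a sketch cannot be enlarged once the data are gone. A user is more likely to know a tolerance. However, tolerance-driven methods such as ST-HOSVD \cite{VVM}, RTSMS \cite{HN} and adaptive range finders \cite{HMT,YGL} either return to the data or pay for an a priori bound on the rank.

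We show that streaming and rank adaptivity can be combined, and we quantify the cost. Given $\tau>0$, let $r_k(t)$ be the least $r\ge1$ such that the mode-$k$ matricization of $\T A^{(t)}$ is within Frobenius distance $\tau$ of a matrix of rank at most $r$. Every nonzero tensor within distance $\tau$ of $\T A^{(t)}$ has mode-$k$ rank at least $r_k(t)$. Put $r(t)=\max_kr_k(t)$. For fixed $d$, our results are as follows.
\begin{itemize}
\item At every time $t$, the adaptive multilinear Nystr\"om (AMLN) algorithm uses memory $O(\size(r_1(t),\dots,r_d(t)))$ and has error $O(\tau\sum_k\log 2r_k(t))$ (Theorem~\ref{thm:main}(a)).
\item With memory $O(\size(r(t),\dots,r(t)))$, the error is $O(\tau\sqrt{\log 2r(t)})$ (Theorem~\ref{thm:main}(b)).
\item No algorithm that takes this many linear measurements of each term, or retains this many bits, can improve on the factor $\sqrt{\log r}$ (Theorem~\ref{thm:lower}).
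\end{itemize}
The two memory bounds omit an additive polylogarithmic term and assume $r_k(t)\le n_k^{1-\eta}$ for an arbitrary fixed $\eta>0$. Theorem~\ref{thm:main} also covers larger ranks. The bounds involve only the \emph{current} ranks, so these may rise and fall any number of times without a buildup of error. To our knowledge the results are new already for matrices.

The closest earlier methods are the tolerance-driven incremental algorithms of De et al.\ \cite{De} and Aksoy et al.\ \cite{TTICE,HTRISE}. They treat streams of appended slices and guarantee the error. They do not cover general sums, and we know of no bound comparing their ranks with the optimal ones. For general sums the usual approach is to truncate after each addition. This can lose $\tau$ at every step: a stream of $m$ equal rank-one terms of norm just below $\tau$ is discarded entirely. The safe threshold $\tau/m$ makes the memory depend on the ranks at accuracy $\tau/m$, which for noisy data may be full.

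Two ingredients of AMLN are known. Two-sided sketches are used to estimate ranks and residuals in \cite{AN,MN,LLW}. Chains of summaries of geometrically growing size are used in data structures for sets of unknown size \cite{Bloom}, where not knowing the size also has a provable cost \cite{PSW}. What we add is a way to shrink the sketches separately in each mode, a rank estimator that fits in the memory of the approximation, and a proof that the errors along the chain add in squares although the terms are not orthogonal.

\section{Notations and preliminaries}\label{sec:prelim}

We write $\T A_k$ for the mode-$k$ matricization of $\T A$. The mode product is defined by $(\T A\times_kM)_k=M\T A_k$. The symbols $\|\cdot\|_F$, $\|\cdot\|_2$, $\dagger$ and $\preceq$ denote the Frobenius norm, the spectral norm, the pseudoinverse and the semidefinite order. The Frobenius distance from $M$ to the matrices of rank at most $p$ is $\tail_p(M)$, so that
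\begin{equation}\label{eq:subadd}
\tail_{p+q}(M\pm N)\le\tail_p(M)+\tail_q(N).
\end{equation}
For orthogonal projectors $\Pi_k$ we use the standard inequality (see \cite{VVM})
\begin{equation}\label{eq:hosvd}
\|\T A-\T A\times_{k\in K}\Pi_k\|_F^2\le\sum_{k\in K}\|(I-\Pi_k)\T A_k\|_F^2 .
\end{equation}

Throughout, $d\ge2$ and $\T A^{(0)}=0$. The stream does not depend on the random choices of the algorithm, and arithmetic is exact. A Gaussian matrix has independent $N(0,1)$ entries. The random matrices are independent of the data and are treated as reproducible on demand, so they are not counted as memory. The lower bound uses the same convention.

The first lemma follows from the projection-cost preservation property of Gaussian sketches \cite{CEMMP,MM} by minimizing over the projection.

\begin{lemma}[\cite{CEMMP,MM}]\label{lem:pcp}
There is an absolute constant $c_0$ with the following property. Let $M$ be a fixed matrix, $p\ge1$ and $\Lambda>0$. Let $G$ have $w\ge c_0(p+\Lambda)$ columns and independent $N(0,1/w)$ entries. Then, with probability at least $1-e^{-\Lambda}$,
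\[
\tfrac12\tail_p(M)^2\le\tail_p(MG)^2\le2\tail_p(M)^2 .
\]
\end{lemma}

The next two lemmas are variants of calculations in \cite{HMT,TYUC,Sun}. Both use the identity $\E(GG^T)^{-1}=I/(s-q-1)$ for a $q\times s$ Gaussian matrix $G$ with $s\ge q+2$.

\begin{lemma}\label{lem:range}
Let $M$ be fixed, let $p\ge2$, and let $X$ be Gaussian with $3p$ columns. If $\Pi$ is the orthogonal projector onto a subspace containing the range of $MX$, then
\[
\E\|(I-\Pi)M\|_F^2\le2\tail_p(M)^2,\qquad \|(I-\E\Pi)M\|_2\le\tail_p(M)/\sqrt p .
\]
\end{lemma}

\begin{proof}
Fix a unit vector $v$. Let the $q\le p+1$ columns of $V$ be an orthonormal basis for the span of $v$ and the $p$ leading right singular vectors of $M$ (all of them, if there are fewer). Put $z=(V^TX)^\dagger V^Tv$. Then
\[
MXz=Mv+M(I-VV^T)Xz,\qquad \E\|z\|^2=\frac1{3p-q-1}\le\frac1p .
\]
Since $(I-VV^T)X$ is independent of $z$ and $(I-\Pi)MXz=0$,
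\[
\E\|(I-\Pi)Mv\|^2\le\|M(I-VV^T)\|_F^2\,\E\|z\|^2\le\tail_p(M)^2/p .
\]
Jensen's inequality gives the second claim. For the first, sum this bound over the leading right singular vectors. The remaining ones contribute at most $\tail_p(M)^2$.
\end{proof}

\begin{lemma}\label{lem:oblique}
Let $Q$ have $q$ orthonormal columns and let $Y$ be Gaussian with $s\ge2q+2$ columns. Put $\Pi=QQ^T$ and $P=Q(Y^TQ)^\dagger Y^T$. Then
\[
\E P=\Pi,\qquad \E(P-\Pi)^T(P-\Pi)\preceq I-\Pi,\qquad \E P^TP\preceq I .
\]
\end{lemma}

\begin{proof}
We have $P-\Pi=Q(Y^TQ)^\dagger Y^T(I-\Pi)$, and $Y^T(I-\Pi)$ is centered and independent of $Y^TQ$. Hence $\E P=\Pi$ and
\[
\E(P-\Pi)^T(P-\Pi)=\E\|(Y^TQ)^\dagger\|_F^2\,(I-\Pi)=\frac q{s-q-1}(I-\Pi).
\]
Adding $\Pi$ gives $\E P^TP$.
\end{proof}

\section{Adaptive Multilinear Nystr\"om (AMLN)}\label{sec:amln}

We first recall MLN. It draws matrices $X_k$ and $Y_k$, takes an orthonormal basis $Q_k$ for the range of $\T A_kX_k$, and returns $\T A\times_{k=1}^dP_k$ with $P_k=Q_k(Y_k^TQ_k)^\dagger Y_k^T$. Only the linear sketches $\T A_kX_k$ and $\T A\times_{k=1}^dY_k^T$ are needed. Every term of a stream is thus treated with the same projectors. In AMLN, each mode has a scale of projectors, and the one applied to a term depends on what has happened since that term arrived.

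For each mode $k$ and each \emph{level} $j=0,1,\dots$, draw independent Gaussian matrices
\[
X_{k,j}\in\R^{(\prod_{i\ne k}n_i)\times 6\cdot2^j},\qquad Y_{k,j}\in\R^{n_k\times24\cdot2^j}.
\]
When the term $s$ arrives, a rank monitor selects a level $h_k(s)$ such that $\T A^{(s)}_k$ is close to a matrix of rank $2^{h_k(s)}$. The monitor is described in Section~\ref{sec:stream} and does not use the matrices above. At time $t$, the \emph{effective level} of the term $s\le t$ is the lowest level visited since its arrival:
\begin{equation}\label{eq:eff}
e_k(s)=\min_{s\le u\le t}h_k(u).
\end{equation}
We suppress the dependence on $t$, and write $e(s)$ and $h(s)$ for the vectors of levels.

For $0\le j\le h_k(t)$, let $Q_{k,j}$ be an orthonormal basis for the joint column space of the matrices
\begin{equation}\label{eq:ranges}
\Big(\sum_{s:\,e_k(s)=i}\lambda_s\T H^{(s)}_k\Big)X_{k,i},\qquad i=0,\dots,j .
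\end{equation}
These spaces are nested and have dimension at most $12\cdot2^j-6$. Lemma~\ref{lem:oblique} therefore applies to
\[
\Pi_{k,j}=Q_{k,j}Q_{k,j}^T,\qquad P_{k,j}=Q_{k,j}(Y_{k,j}^TQ_{k,j})^\dagger Y_{k,j}^T .
\]
The AMLN approximant is
\begin{equation}\label{eq:amln}
\widehat{\T A}^{(t)}=\sum_{s=1}^t\lambda_s\T H^{(s)}\times_{k=1}^dP_{k,e_k(s)} .
\end{equation}
In the \emph{common-rank variant}, every $h_k(s)$ is replaced by $\max_ih_i(s)$.

\section{AMLN in the streaming model}\label{sec:stream}

Each term passes through a monitoring phase and then a sketching phase. A recovery phase can be run at any time.

\paragraph{Monitoring.}
By Lemma~\ref{lem:pcp}, a two-sided sketch of side about $R$ detects numerical ranks up to $R$. It occupies about $R^2$ numbers, while a factor matrix of rank $r$ occupies $n_kr$. Once the rank has reached $r$, we can therefore afford to watch for ranks up to $\sqrt{n_kr}$. We iterate this observation $g$ times, where $g\ge1$ is a fixed integer.

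Given a failure probability $\delta\in(0,1)$, put
\[
\Lambda=\log\big(2d(g+1)m^2\max\nolimits_kn_k/\delta\big).
\]
This is the only use of $m$, and any upper bound on it will do. For mode $k$ set
\[
R_0=1,\qquad R_i=4\big\lceil\sqrt{n_kR_{i-1}}\,\big\rceil\quad(1\le i\le g),\qquad R_{g+1}=n_k .
\]
Monitor $i$ uses independent matrices $G_i$ and $G_i'$ with $w_i=\lceil c_0(R_i+\Lambda)\rceil$ columns and $N(0,1/w_i)$ entries. While it is live, it holds a $w_i\times w_i$ matrix $S_i$ and an integer $o_i$. Initially no monitor is live and $q_0=0$. Algorithm~\ref{alg:monitor} always returns, because a monitor with $R_i\ge n_k$ passes its test with $p=n_k$.

\begin{algorithm}[ht]
\caption{Monitoring phase at time $t$ in mode $k$}\label{alg:monitor}
\begin{algorithmic}
\For{$i=1,\dots,g+1$}
\State If monitor $i$ is not live, create it with $S_i=0$ and $o_i=q_{t-1}$.
\State Add $\lambda_tG_i^T\T H^{(t)}_kG_i'$ to $S_i$.
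\If{$\tail_p(S_i)\le2\cdot5^{i-1}\tau$ for some $1\le p\le\min(R_i,n_k)$}
\State Take the least such $p$, set $q_t=o_i+p$, and delete all monitors of index above $i$.
\State \Return $h_k(t)=\lceil\log_2q_t\rceil$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Sketching.}
Let $\bar X_{k,j}=[X_{k,0},\dots,X_{k,j}]$ and $\bar Y_{k,j}=[Y_{k,0},\dots,Y_{k,j}]$. For each level $j\le h_k(t)$, and each vector $v$ that occurs among $e(1),\dots,e(t)$, we store
\begin{equation}\label{eq:state}
\Omega_{k,j}=\sum_{s:\,e_k(s)=j}\lambda_s\T H^{(s)}_k\bar X_{k,j},\qquad
\T S_v=\sum_{s:\,e(s)=v}\lambda_s\T H^{(s)}\times_{k=1}^d\bar Y_{k,v_k}^T .
\end{equation}
A sketch contains the sketches of the same data at all lower levels as leading blocks. We call the extraction of such a block \emph{cropping}. Passing from time $t-1$ to time $t$ replaces $e(s)$ by the entrywise minimum of $e(s)$ and $h(t)$. Hence Algorithm~\ref{alg:sketch}, in which absent sketches count as zero, maintains \eqref{eq:state}.

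\begin{algorithm}[ht]
\caption{Sketching phase at time $t$, with $h=h(t)$}\label{alg:sketch}
\begin{algorithmic}
\State Crop each $\Omega_{k,j}$ with $j>h_k$ to level $h_k$, add the result to $\Omega_{k,h_k}$, and delete $\Omega_{k,j}$.
\State Crop each $\T S_v$ with $v\not\le h$ to level $v'=\min(v,h)$, add the result to $\T S_{v'}$, and delete $\T S_v$.
\State Add $\lambda_t\T H^{(t)}_k\bar X_{k,h_k}$ to $\Omega_{k,h_k}$ for each $k$, and add $\lambda_t\T H^{(t)}\times_{k=1}^d\bar Y_{k,h_k}^T$ to $\T S_h$.
\end{algorithmic}
\end{algorithm}

\paragraph{Recovery.}
The matrices \eqref{eq:ranges} are the last column blocks of the $\Omega_{k,i}$. Orthogonalizing them in order gives a factor $F_k=Q_{k,h_k(t)}$ whose leading columns form the bases $Q_{k,j}$. From each $\T S_v$, take the block belonging to $Y_{1,v_1},\dots,Y_{d,v_d}$ and multiply it in each mode $k$ by $(Y_{k,v_k}^TQ_{k,v_k})^\dagger$. Pad the results with zeros and add them to obtain a core $\T C$. Then $\T C\times_{k=1}^dF_k$ equals \eqref{eq:amln}.

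\section{Analysis of AMLN}\label{sec:analysis}

In this section $C$ is an absolute constant, and $\E$ denotes expectation over the matrices $X_{k,j}$ and $Y_{k,j}$.

\begin{theorem}\label{thm:main}
Fix a stream and put $\beta=5^{g+1}\tau$. With probability at least $1-\delta$ over the monitors, the following holds for every $t\le m$, where $r_k=r_k(t)$ and $r=r(t)$.
\begin{enumerate}
\item[(a)] After step $t$, the number of values stored by AMLN is at most
\begin{equation}\label{eq:memory}
C\sum_{k=1}^dn_kr_k+C^d\prod_{k=1}^dr_k+Cdg\Lambda^2+C\sum_{k:\ r_k>n_k^{1-2^{-g}}}n_k^2 .
\end{equation}
The same bound holds for the number of linear functionals of $\T H^{(t)}$ that it evaluates. Moreover,
\[
\big(\E\|\T A^{(t)}-\widehat{\T A}^{(t)}\|_F^2\big)^{1/2}\le43\,\beta\sum_{k=1}^d\log_2(20r_k).
\]
\item[(b)] The common-rank variant obeys \eqref{eq:memory} with $r$ in place of $r_k$ in the first two terms, and
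\[
\big(\E\|\T A^{(t)}-\widehat{\T A}^{(t)}\|_F^2\big)^{1/2}\le15\,d^{3/4}\beta\sqrt{\log_2(20r)} .
\]
\end{enumerate}
\end{theorem}

The proof uses two lemmas. The first shows that the monitors certify the rank of the whole partial sum, although those of index above one have seen only part of the stream.

\begin{lemma}\label{lem:monitor}
With probability at least $1-\delta$, for all $k$ and $t$,
\begin{equation}\label{eq:levels}
\tail_{2^{h_k(t)}}(\T A_k^{(t)})\le\beta,\qquad 2^{h_k(t)}\le10\,r_k(t).
\end{equation}
On the same event, the live monitors of mode $k$ occupy $O(n_kr_k(t)+g\Lambda^2)$ numbers, plus $O(n_k^2)$ if $r_k(t)>n_k^{1-2^{-g}}$.
\end{lemma}

\begin{proof}
Write $n=n_k$, $M_t=\T A_k^{(t)}$ and $\Sigma_i=R_1+\dots+R_i$, with $\Sigma_0=0$. Apply Lemma~\ref{lem:pcp} once on each side and take a union bound. With probability at least $1-\delta$,
\begin{equation}\label{eq:event}
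\tfrac12\tail_p(M_t-M_c)\le\tail_p\big(G_i^T(M_t-M_c)G_i'\big)\le2\tail_p(M_t-M_c)
\end{equation}
for all modes, all $i$, all $0\le c<t\le m$ and all $1\le p\le\min(R_i,n)$. Assume this from now on.

Suppose that monitor $i$ is tested at step $t$ and was last created at step $c+1$. It has been updated at every step since then, as it would otherwise have been deleted. So $S_i=G_i^T(M_t-M_c)G_i'$ and $o_i=q_c$. Also, either $c=0$ or step $c$ returned at a monitor of index below $i$.

We claim that if step $t$ returns at monitor $i$, then
\[
\tail_{q_t}(M_t)\le(5^i-1)\tau,\qquad q_t\le\Sigma_i .
\]
By induction on $t$, or trivially if $c=0$, we have
\begin{equation}\label{eq:checkpoint}
\tail_{q_c}(M_c)\le(5^{i-1}-1)\tau,\qquad q_c\le\Sigma_{i-1}.
\end{equation}
The test and \eqref{eq:event} give $\tail_p(M_t-M_c)\le4\cdot5^{i-1}\tau$. Since $q_t=q_c+p$, the claim follows from \eqref{eq:subadd}. This proves the first inequality in \eqref{eq:levels}.

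Now let $\rho=r_k(t)$. For every monitor $i$ tested at step $t$, \eqref{eq:subadd} and \eqref{eq:checkpoint} give $\tail_{\rho+q_c}(M_t-M_c)\le5^{i-1}\tau$. By \eqref{eq:event}, the value $\min(\rho+q_c,n)$ passes the test whenever it is at most $R_i$. Thus a monitor that returns has $p\le\rho+\Sigma_{i-1}$, and a monitor that does not return has $R_i<\min(\rho+\Sigma_{i-1},n)$.

Let step $t$ return at monitor $i$. If $i\ge2$, then $R_1,\dots,R_{i-1}$ are below $n$, so each is at least four times its predecessor. Hence $\Sigma_{i-2}\le R_{i-1}/3$, and $R_{i-1}<\rho+\Sigma_{i-2}$ yields
\[
R_{i-1}<3\rho/2,\qquad \Sigma_{i-1}<2\rho .
\]
The last inequality also holds for $i=1$. Therefore $q_t\le\rho+2\Sigma_{i-1}\le5\rho$, which gives the second inequality in \eqref{eq:levels}.

The live monitors are those of index at most $i$. For $j\le g$ we have $R_j^2\le64nR_{j-1}$, so
\[
\sum_{1\le j\le\min(i,g)}R_j^2\le64n(1+\Sigma_{i-1})\le192\,n\rho .
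\]
Finally, $R_g\ge4n^{1-2^{-g}}$ by induction, and monitor $g+1$ is live only if $\rho>2R_g/3$.
\end{proof}

The second lemma is the main step. The triangle inequality would bound the error of a chain of $h+1$ approximations by a multiple of $h+1$, and we need $\sqrt{h+1}$. The gain has two sources. The high-rank parts of the earlier errors telescope, and the bias at a new level is too small in spectral norm to correlate with the low-rank parts that remain.

\begin{lemma}\label{lem:chain}
Let $K$ be a set of $\kappa\ge1$ modes. Let $\T B^{(-1)}=0$, and let $\T B^{(0)},\dots,\T B^{(h)}$ be fixed tensors with $\tail_{2^j}(\T B_k^{(j)})\le\beta$ for all $j\ge0$ and $k\in K$. Put $\T D^{(j)}=\T B^{(j)}-\T B^{(j-1)}$. Define $\Pi_{k,j}$ and $P_{k,j}$ as in Section~\ref{sec:amln} from the matrices $\T D_k^{(i)}X_{k,i}$, $i\le j$. Then
\[
\E\Big\|\T B^{(h)}-\sum_{j=0}^h\T D^{(j)}\times_{k\in K}P_{k,j}\Big\|_F^2\le200\,\kappa^{3/2}\beta^2(h+1).
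\]
\end{lemma}

\begin{proof}
The error is $\sum_j\T E^{(j)}$, where $\T E^{(j)}=\T D^{(j)}-\T D^{(j)}\times_{k\in K}P_{k,j}$. Let $\E_j$ denote expectation conditional on the random matrices of levels below $j$. The projectors of different modes are independent under $\E_j$. By \eqref{eq:subadd}, $\tail_p(\T D_k^{(j)})\le2\beta$ for $p=2^{j+1}$, and $X_{k,j}$ has $3p$ columns.

\emph{Size of one error.} Average first over the $Y_{k,j}$ only. Expanding the square and using Lemma~\ref{lem:oblique} gives
\[
\E_Y\|\T E^{(j)}\|_F^2\le2\|\T D^{(j)}\|_F^2-2\|\T D^{(j)}\times_{k\in K}\Pi_{k,j}\|_F^2
=2\|\T D^{(j)}-\T D^{(j)}\times_{k\in K}\Pi_{k,j}\|_F^2 .
\]
By \eqref{eq:hosvd} and Lemma~\ref{lem:range},
\begin{equation}\label{eq:one}
\E_j\|\T E^{(j)}\|_F^2\le16\kappa\beta^2 .
\end{equation}

\emph{Bias of one error.} The matrices $\bar\Pi_k=\E_j\Pi_{k,j}=\E_jP_{k,j}$ are contractions, and
\[
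\E_j\T E^{(j)}=\sum_{k\in K}\T D^{(j)}\times_k(I-\bar\Pi_k)\times_{l\in K,\,l<k}\bar\Pi_l .
\]
By Lemma~\ref{lem:range}, the mode-$k$ matricization of the $k$th summand has spectral norm at most $2\beta\,2^{-(j+1)/2}$. Recall that $|\langle W,F\rangle|\le\sqrt{\operatorname{rank}W}\,\|W\|_F\|F\|_2$. So every tensor $\T W$ with ranks at most $18\cdot2^i$ in the modes of $K$ satisfies
\begin{equation}\label{eq:bias}
|\langle\T W,\E_j\T E^{(j)}\rangle|\le6\kappa\beta\,2^{(i-j)/2}\|\T W\|_F .
\end{equation}

\emph{Telescoping.} By \eqref{eq:hosvd} we can write $\T B^{(i)}=\T L^{(i)}+\T N^{(i)}$, where $\T L^{(i)}$ has ranks at most $2^i$ in the modes of $K$ and $\|\T N^{(i)}\|_F\le\sqrt\kappa\beta$. Take $\T L^{(-1)}=\T N^{(-1)}=0$ and define
\[
\T W^{(i)}:=\T E^{(i)}-\T N^{(i)}+\T N^{(i-1)}=\T L^{(i)}-\T L^{(i-1)}-\T D^{(i)}\times_{k\in K}P_{k,i}.
\]
The first expression and \eqref{eq:one} give $\E\|\T W^{(i)}\|_F\le6\sqrt\kappa\beta$. The second shows that $\T W^{(i)}$ has ranks at most $14\cdot2^i$ in the modes of $K$. It depends only on the random matrices of levels up to $i$, and
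\[
\sum_{i<j}\T E^{(i)}=\T N^{(j-1)}+\sum_{i<j}\T W^{(i)} .
\]
Use \eqref{eq:one} for the term $\T N^{(j-1)}$ and \eqref{eq:bias} for the others:
\[
\E\Big\langle\sum_{i<j}\T E^{(i)},\T E^{(j)}\Big\rangle
\le4\kappa\beta^2+36\kappa^{3/2}\beta^2\sum_{l\ge1}2^{-l/2}\le91\,\kappa^{3/2}\beta^2 .
\]
In the expansion of $\E\|\sum_j\T E^{(j)}\|_F^2$, each $j$ thus contributes at most $(16+2\cdot91)\kappa^{3/2}\beta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on monitors for which Lemma~\ref{lem:monitor} holds. All levels are then deterministic, and the $X_{k,j}$ and $Y_{k,j}$ are still independent Gaussian matrices. Fix $t$ and write $h_k=h_k(t)$.

\emph{Memory.} The matrices $\Omega_{k,j}$ of mode $k$ have fewer than $24\cdot2^{h_k}$ columns in total. By \eqref{eq:eff}, $e(1)\le\dots\le e(t)=h(t)$, so the stored vectors $v$ have distinct coordinate sums. As $\T S_v$ has fewer than $48^d2^{v_1+\dots+v_d}$ entries, these tensors occupy fewer than $2\cdot48^d\prod_k2^{h_k}$ numbers. Lemma~\ref{lem:monitor} now gives both memory bounds. Every functional of $\T H^{(t)}$ that is evaluated is added to its own entry of a sketch that is kept after step $t$, so their number obeys the same bounds.

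\emph{Checkpoints.} For $0\le j\le h_k$, let $t_{k,j}$ be the last time $s\le t$ with $h_k(s)\le j$, or $0$ if there is none. Put $\T B^{(k,j)}=\T A^{(t_{k,j})}$ and $\T B^{(k,-1)}=0$. We have $e_k(s)\le j$ exactly when $s\le t_{k,j}$. Together with \eqref{eq:levels}, this gives
\[
\sum_{s:\,e_k(s)=j}\lambda_s\T H^{(s)}=\T B^{(k,j)}-\T B^{(k,j-1)},\qquad
\tail_{2^j}(\T B_k^{(k,j)})\le\beta,\qquad \T B^{(k,h_k)}=\T A^{(t)} .
\]

\emph{Error in (b).} Here the checkpoints do not depend on $k$. Apply Lemma~\ref{lem:chain} with $K=\{1,\dots,d\}$, and note that $h_k+1\le\log_2(20r)$.

\emph{Error in (a).} A checkpoint of one mode may now have large rank in the other modes, so we first work in a single mode. Apply Lemma~\ref{lem:chain} with $K=\{k\}$ to $\T B^{(k,0)},\dots,\T B^{(k,j)}$. The mode-$k$ fibers of the approximant in that lemma lie in the range of $\Pi_{k,j}$. Therefore
\begin{equation}\label{eq:resid}
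\E\|(I-\Pi_{k,j})\T B_k^{(k,j)}\|_F^2\le200\beta^2(j+1).
\end{equation}

List the pairs $(k,j)$ with $0\le j<h_k$ by increasing $t_{k,j}$, breaking ties so that $(k,j)$ precedes $(k,j+1)$. Let $u_1\le\dots\le u_N$ be their times, and put $u_0=0$ and $u_{N+1}=t$. Starting from $v^0=0$, let the $a$th pair $(k,j)$ turn $v^{a-1}$ into $v^a$ by raising coordinate $k$ from $j$ to $j+1$. Since $e_k(s)=\#\{j:t_{k,j}<s\}$, we have $e(s)=v^a$ for $u_a<s\le u_{a+1}$. Let $\Phi_a$ be the map $\T X\mapsto\T X\times_{k=1}^dP_{k,v^a_k}$. Summation by parts in \eqref{eq:amln} gives
\[
\T A^{(t)}-\widehat{\T A}^{(t)}
=\T A^{(t)}-\sum_{a=0}^N\Phi_a\big(\T A^{(u_{a+1})}-\T A^{(u_a)}\big)
=(I-\Phi_N)\T A^{(t)}+\sum_{a=1}^N(\Phi_a-\Phi_{a-1})\T A^{(u_a)} .
\]
Expand $I-\Phi_N$ by replacing one projector at a time with the identity, and set $P_{k,h_k+1}=\Pi_{k,h_k+1}=I$. We obtain
\begin{equation}\label{eq:abel}
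\T A^{(t)}-\widehat{\T A}^{(t)}=\sum_{k=1}^d\sum_{j=0}^{h_k}\T Z^{(k,j)}\times_k(P_{k,j+1}-P_{k,j}).
\end{equation}
Here $\T Z^{(k,j)}$ is $\T B^{(k,j)}$ multiplied in each mode $l\ne k$ by the identity or by some $P_{l,i}$ with deterministic $i$. The modes are independent and $\E P_{l,i}^TP_{l,i}\preceq I$. Hence \eqref{eq:resid} remains true with $\T Z^{(k,j)}$ in place of $\T B^{(k,j)}$.

Fix $k$, and write $Z_j=\T Z_k^{(k,j)}$, $\Pi_j=\Pi_{k,j}$ and $\Gamma_j=P_{k,j}-\Pi_{k,j}$. The inner sum in \eqref{eq:abel} has mode-$k$ matricization
\[
\sum_j(\Pi_{j+1}-\Pi_j)Z_j+\sum_j\Gamma_{j+1}Z_j-\sum_j\Gamma_jZ_j .
\]
The terms of the first sum are orthogonal, because the ranges of the $\Pi_j$ are nested. Conditionally on everything except the matrices $Y_{k,j}$ of mode $k$, the terms within each of the other two sums are independent and centered. By nesting and Lemma~\ref{lem:oblique}, the $j$th term of each sum has mean square at most $\E\|(I-\Pi_j)Z_j\|_F^2$. The root mean square of the inner sum is therefore at most
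\[
3\Big(200\beta^2\sum_{j=0}^{h_k}(j+1)\Big)^{1/2}\le43\,\beta(h_k+1)\le43\,\beta\log_2(20r_k).
\]
Summing over $k$ completes the proof.
\end{proof}

For fixed $g$, a prescribed root mean square error $\varepsilon$ is reached by taking $\tau$ to be a small constant times $\varepsilon/\sum_k\log 2n_k$. The last term of \eqref{eq:memory} concerns only modes of nearly full rank. If $n=\max_kn_k\ge3$, the choice $g=\lceil\log_2\log_2n\rceil$ absorbs it into the first term for all ranks, and then $\beta=O(\tau\log^{7/3}n)$.

The oversampling can be removed from the output. If $\|\T A^{(t)}-\widehat{\T A}^{(t)}\|_F\le\varepsilon$, then $\tail_{r_k(t)}(\widehat{\T A}^{(t)}_k)\le\varepsilon+\tau$. A truncated HOSVD of the core, with threshold $\varepsilon+\tau$ in each mode, thus has ranks at most $r_1(t),\dots,r_d(t)$. By \eqref{eq:hosvd}, its total error is at most $\varepsilon+\sqrt d(\varepsilon+\tau)$.

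Theorem~\ref{thm:main} is a statement about memory and accuracy. Its constants are not optimized, and we report no experiments. We do not claim the speed of \cite{BH}: the sequential contractions are not used, and a monitor of side $\sqrt{n_kr_k}$ costs more to update than a factor sketch.

\section{The price of not knowing the ranks}\label{sec:lower}

If a valid rank bound is supplied in advance, MLN has error $O(\sqrt d\,\tau)$ \cite{Sun}. We now show that without such a bound the factor $\sqrt{\log r}$ cannot be avoided, even for terms with disjoint supports.

Let $n_1=\dots=n_d=n$ and write $\size(r)=dnr+r^d$. We consider two kinds of randomized one-pass algorithms, both with free access to their random choices and unlimited computing time.
\begin{itemize}
\item A \emph{sketching algorithm} has unlimited memory, but sees $\T H^{(t)}$ only through adaptively chosen linear functionals. Its cost at step $t$ is their number. AMLN is of this kind.
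\item A \emph{finite-memory algorithm} may examine $\T H^{(t)}$ in any way. Its cost at step $t$ is the number of bits it retains afterwards, from which any output must be computed.
\end{itemize}

\begin{theorem}\label{thm:lower}
Let $L\ge1$ be an integer, let $b=200L(d+1)$, and let $b\le R\le n$. Consider the streams with $m\le\log_2R$ terms and $r(t)\le R$ for all $t$. Suppose that an algorithm of either kind, on each such stream and with probability at least $9/10$, has cost at most $L\size(r(t))$ at every step. Then on one such stream its final output $\widehat{\T A}$ satisfies, with probability at least $7/10$,
\[
\|\T A^{(m)}-\widehat{\T A}\|_F\ge\frac\tau4\sqrt{\frac{\log R}{\log b}} .
\]
\end{theorem}

\begin{proof}
For $r\le n$, let $U(r)$ be the larger of the index sets
\[
\{1,\dots,r\}^d\qquad\text{and}\qquad\{1,\dots,n\}\times\{1,\dots,r\}\times\{1\}^{d-2}.
\]
A tensor supported on $U(r)$ has all ranks at most $r$. Moreover, $|U(r)|\ge\size(r)/(d+1)$, and $|U(cr)|\ge c|U(r)|$ for integers $c\ge1$ with $cr\le n$.

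Put $m=\lfloor\log R/\log b\rfloor$ and $I_j=U(b^j)\setminus\bigcup_{1\le i<j}U(b^i)$ for $1\le j\le m$. These sets are disjoint, and $|I_j|\ge|U(b^j)|/2$. Let $\lambda_j=1$, and let the $\T H^{(j)}$ be independent, with $\T H^{(j)}$ uniform on the sphere of radius $\tau$ in $\R^{I_j}$.

The tensor $\T A^{(j)}$ is within distance $\tau$ of $\T A^{(j-1)}$, whose ranks are at most $2b^{j-1}$. So $r(j)\le2b^{j-1}\le R$, and the cost permitted at step $j$ is at most
\[
B_j:=L\size(2b^{j-1})\le\frac{2L(d+1)}b\,|U(b^j)|\le\frac{|I_j|}{50}.
\]
In particular, $|I_j|\ge50$ and $B_j+1\le|I_j|/25$. Modify the algorithm so that it stops and outputs zero if its cost at some step $j$ would exceed $B_j$. This changes the output with probability at most $1/10$.

Let $\widehat{\T H}^{(j)}$ be the restriction of the modified output to $I_j$. Call the term $j$ \emph{recovered} if $\|\T H^{(j)}-\widehat{\T H}^{(j)}\|_F\le\tau/2$. In that case $\widehat{\T H}^{(j)}\ne0$, and the component of $\T H^{(j)}$ in the direction of $\widehat{\T H}^{(j)}$ is at least $\sqrt3\,\tau/2$. We show that this has probability at most $1/10$, conditionally on the other terms and on the random choices of the algorithm.

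For a sketching algorithm, $\widehat{\T H}^{(j)}$ is determined by at most $B_j$ adaptive measurements of $\T H^{(j)}$. Append one more, in the direction of $\widehat{\T H}^{(j)}$. After orthogonalization and padding, we may assume that there are exactly $B_j+1$ orthonormal directions in $\R^{I_j}$. Given the earlier answers, the unmeasured part of $\T H^{(j)}$ is uniform on a sphere in the orthogonal complement of the earlier directions. The answers are thus distributed as $B_j+1$ fixed coordinates of $\T H^{(j)}$, and their expected sum of squares is at most $\tau^2/25$. By Markov's inequality, recovery has probability at most $4/75$.

For a finite-memory algorithm, $\widehat{\T H}^{(j)}$ takes at most $2^{B_j+1}$ values as $\T H^{(j)}$ varies. Each value recovers only points of a spherical cap, whose measure is at most $e^{-3|I_j|/8}$. Here we use the bound $\Pr(x_1\ge c)\le e^{-Nc^2/2}$ for $c\ge0$ and a uniform unit vector $x\in\R^N$ \cite{Ball}. Recovery therefore has probability at most $2^{|I_j|/25}e^{-3|I_j|/8}<1/10$.

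In both cases, Markov's inequality shows that with probability at least $4/5$ at least half of the terms are not recovered. Since the $I_j$ are disjoint, the squared error is then at least
\[
\frac{m\tau^2}8\ge\frac{\tau^2\log R}{16\log b}.
\]
For the unmodified algorithm this holds with probability at least $7/10$. Averaging over the random stream gives a fixed stream with the same property.
\end{proof}

Fix $d$ and $g$, take $\delta=1/10$, and let $R\le n^{1-2^{-g}}$. The common-rank variant of AMLN then meets the hypothesis of Theorem~\ref{thm:lower} with a constant $L$. So the optimal error of a rank-adaptive sketching algorithm with cost $O(\size(r))$ is $\Theta(\tau\sqrt{\log r})$ in this range. For matrices the two ranks coincide, and nothing is lost by using a common rank. When $d\ge3$ and the memory must follow each rank separately, our upper bound is $O(\tau\log r)$ and our lower bound is $\Omega(\tau\sqrt{\log r})$. We have not closed this gap.

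\end{document}
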